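\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,algorithm,algorithmic,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\bom}{\bar\omega}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\poly}{poly}
\newcommand{\mcalg}{\textsc{Fixed-Core MC-Politex}}
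\newcommand{\vralg}{\textsc{Fixed-Core VR-Politex}}

\title{\bf Local Planning with Linear Function Approximation\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider planning in a discounted Markov decision process (MDP) whose simulator can be reset only to states already seen, and in which the action-value function of every policy is linear in $d$ known features. Let $H$ be the effective horizon and $\cA$ the action set. Yin et al.\ (2022) found a $\kappa$-optimal policy with $\tO(d^3H^8/\kappa^2)$ queries. Weisz et al.\ (2022) reduced this to $\tO(d^2H^6/\kappa^2)$, proved a lower bound that scales as $H^3$, and left the dependence on $H$ open. We give two polynomial-time planners. The first uses $\tO(d\min\{d,\log|\cA|\}H^5/\kappa^2+d^{3/2}H^3/\kappa)$ queries, which improves the best previous bound at every accuracy and for any number of actions. The second uses $\tO(dH^3\log|\cA|/\kappa^2)$ queries, plus a term that is polynomial in $d$, $H$ and $|\cA|$ and only polylogarithmic in $1/\kappa$. A matching lower bound shows that $dH^3/\kappa^2$ is the minimax query cost, up to logarithmic factors, once $\kappa\le(|\cA|d^5H^5)^{-1/2}$. With misspecification error $\epsilon$, both planners reach the optimal sub-optimality $\tO(\epsilon\sqrt dH)$. The main tool is a \emph{transfer lemma}, which shows that a core set that is closed under the rollouts of one arbitrary policy already suffices for near-optimal planning.
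\end{abstract}

\section{Introduction}\label{sec:intro}

A planner with a simulator submits state-action pairs and receives rewards and sampled next states. Its \emph{query cost} is the number of pairs it submits, and its \emph{computational cost} is the number of arithmetic operations it performs. When the state space is large, neither cost should depend on the number of states. Nor can the planner be expected to write down valid states by itself. This motivates the following protocol, which any simulator with checkpoints supports.

\begin{definition}[Local access]\label{def:local}
A planner has local access if every query $(s,a)$ uses either the initial state or a state returned by an earlier query. The action is unrestricted.
\end{definition}

\citet{yin2022} proved that local access allows polynomial query and computational costs under \emph{$Q_\pi$-realizability}, the assumption that the Q-function of every policy is linear in $d$ given features. With discount factor $\gamma$ and $H=1/(1-\gamma)$, their main theorem finds a $\kappa$-optimal policy with $\tO(d^3H^8/\kappa^2)$ queries. The best later bound that we know of is $\tO(d^2H^6/\kappa^2)$, due to \citet{weisz2022}. They also proved a lower bound of $\Omega(d^2H^3/\kappa^2)$, with no limit on the number of actions, and asked whether their dependence on $H$ is optimal.

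These planners share two features. They keep exploring while they optimize, because each new policy may reach features that the current \emph{core set} of state-action pairs does not cover. They also evaluate about $H$ or more policies, each from scratch and each to accuracy $\kappa/H$ or better. We show that neither is needed. Our contributions are the following.

\begin{itemize}
\item We prove a \emph{transfer lemma} (Lemma~\ref{lem:transfer}). If the rollouts of one arbitrary policy from the core set rarely leave the covered states, then some near-optimal policy agrees with that policy at all uncovered states. Exploration can therefore be finished before optimization begins.
\item On the resulting core set we run \textsc{Politex} with a single rollout per core pair and iteration. This planner, \mcalg, uses $\tO(d\min\{d,\log|\cA|\}H^5/\kappa^2+d^{3/2}H^3/\kappa)$ queries (Theorem~\ref{thm:mc}). It saves a factor of at least $H$ over \citet{weisz2022} in every regime, up to logarithms.
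\item A variance-reduced planner, \vralg, uses $\tO(dH^3\log|\cA|/\kappa^2+d^6H^8|\cA|\log^2|\cA|)$ queries (Theorem~\ref{thm:vr}). We also prove a lower bound of $\Omega(d\min\{d,\log|\cA|\}H^3/\kappa^2)$ (Theorem~\ref{thm:lower}). For small $\kappa$ the two match up to logarithms. In that regime the problem costs as much as a tabular MDP with $d$ state-action pairs and a generative model.
\end{itemize}

\section{Related work}\label{sec:related}

We group earlier results by how the planner may use the simulator: at any state (random access), at states already seen (local access), or only along trajectories from the initial state (online access). Table~\ref{tab:comparison} lists the bounds closest to ours.

\begin{table}[ht]
\centering
\caption{Planning under $Q_\pi$-realizability, with logarithms other than $\log|\cA|$ omitted. The third column is the sub-optimality caused by a misspecification error $\epsilon$. $\dag$: the number of actions is unrestricted.}\label{tab:comparison}
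\smallskip
{\small
\begin{tabular}{llll}
\toprule
Upper bounds & Query cost & Error & Access\\
\midrule
\citet{lattimore2020} & $d^2H^8/\kappa^2$ & $\epsilon\sqrt dH^2$ & random\\
\citet{yin2022}, \textsc{LSPI} & $d^3H^8/\kappa^2$ & $\epsilon\sqrt dH^2$ & local\\
\citet{yin2022}, \textsc{Politex} & $d^3H^9/\kappa^4$ & $\epsilon\sqrt dH$ & local\\
\citet{weisz2022} & $d^2H^6/\kappa^2$ & $\epsilon\sqrt dH$ & local\\
\textbf{Theorem~\ref{thm:mc}} & $d\min\{d,\log|\cA|\}H^5/\kappa^2+d^{3/2}H^3/\kappa$ & $\epsilon\sqrt dH$ & local\\
\textbf{Theorem~\ref{thm:vr}} & $dH^3\log|\cA|/\kappa^2+d^6H^8|\cA|\log^2|\cA|$ & $\epsilon\sqrt dH$ & local\\
\midrule
Lower bounds & & &\\
\midrule
\citet{weisz2022} $\dag$ & $d^2H^3/\kappa^2$ & $\epsilon\sqrt dH$ & random\\
\textbf{Theorem~\ref{thm:lower}} & $d\min\{d,\log|\cA|\}H^3/\kappa^2$ & -- & random\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Random access}
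The tabular minimax rate is $|\cS||\cA|H^3/\kappa^2$ \citep{azar2013,sidford2018}. From these works we take the total variance bound and the scheme of halving the error in variance-reduced stages. For linear MDPs, a special case of $Q_\pi$-realizability, \citet{yang2019} obtain $\tO(dH^3/\kappa^2)$ when anchor pairs are given. \citet{kitamura2023} obtain $\tO(d^2H^3/\kappa^2)$ for $\kappa\le1/H$ by variance-weighted regression, which we also use. Both results rely on the linearity of Bellman backups, which fails in our setting. Under $Q_\pi$-realizability, \citet{lattimore2020} run policy iteration on an optimal design for the whole feature set.

\paragraph{Local access}
The greedy core set and its combination with \textsc{Politex} \citep{evendar2009,abbasi2019} come from \citet{yin2022}. \citet{weisz2022} avoid restarting when the core set grows, and they change an action only when the gain exceeds a threshold. They also show that sub-optimality of order $\epsilon\sqrt dH$ cannot be improved, beyond logarithms, at polynomial query cost. \citet{tian2024} extend their approach to constrained MDPs. In all three works the core set grows along with the sequence of policies. \citet{mhammedi2024} use local access under $Q^*$-realizability with an additional coverability assumption.

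\paragraph{Online access and offline data}
For finite-horizon $Q_\pi$-realizable MDPs, \citet{weisz2023} give a sample-efficient but computationally inefficient online algorithm. \citet{mhammedi2025} gives an oracle-efficient one, and \citet{ke2026} give an efficient one for deterministic dynamics. \citet{tkachuk2024} and \citet{zheng2026} learn from offline trajectories under a coverage assumption. A recurring device in this line of work is to show that a function is linear by mixing a good and a bad action so that the function becomes the value of a policy \citep{weisz2023,zheng2026}. Our transfer lemma uses this device too. The constructions in those papers proceed backward over layers. We have only stationary policies, and use a continuity argument instead.

\paragraph{Other tools}
Mirror descent with noisy, nearly unbiased Q-estimates is standard \citep{wei2021,lan2023}. Our second planner pairs an exponential-weights actor with a pessimistic critic, following \citet{zanette2021}, \citet{xie2021} and \citet{zanette2022}. It imposes Bellman constraints at sampled pairs, as in \citet{defarias2004}.

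\section{Preliminaries}\label{sec:prelim}

An MDP has a countable state space $\cS$, a finite action set $\cA$ with $|\cA|\ge2$, rewards $r:\cS\times\cA\to[0,1]$, a transition kernel $P$, an initial state $\rho$ and a discount factor $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$. A query at $x=(s,a)$ returns $r(x)$ and an independent sample from $P(\cdot|x)$. For a function $v$ on $\cS$, let $Pv(x)$ and $\Var_x(v)$ be its mean and variance under $P(\cdot|x)$.

Policies are stationary and may be randomized. We write $\E^\pi_x$ for the expectation over trajectories $(s_t,a_t)_{t\ge0}$ that start with the pair $x$ and then follow $\pi$, and $\E^\pi_s$ when only $s_0=s$ is fixed. The value functions are $Q_\pi(x)=\E^\pi_x\sum_t\gamma^tr(s_t,a_t)$ and $V_\pi(s)=\E^\pi_s\sum_t\gamma^tr(s_t,a_t)$, and the optimal ones are $Q^*$ and $V^*$. A policy is \emph{$\kappa$-optimal} if $V^*(\rho)-V_\pi(\rho)\le\kappa$. We use the performance difference identity \citep{kakade2002}, which holds for any bounded reward:
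\begin{equation}\label{eq:pdl}
V_{\pi'}(s)-V_\pi(s)=\E^{\pi'}_s\sum_{t\ge0}\gamma^t\big(Q_\pi(s_t,a_t)-V_\pi(s_t)\big).
\end{equation}

\paragraph{Linear function approximation}
The planner can evaluate a feature map $\phi:\cS\times\cA\to\R^d$ at the states it has seen. Let $\phi_\pi(s)=\sum_a\pi(a|s)\phi(s,a)$. The following assumptions are those of \citet{yin2022}, and they are in force throughout.

\begin{assumption}[Bounded features]\label{asm:bounded}
$\|\phi(x)\|_2\le1$ for every $x\in\cS\times\cA$.
\end{assumption}

\begin{assumption}[Approximate $Q_\pi$-realizability]\label{asm:real}
There are a known $b\ge1$ and an $\epsilon\ge0$ such that each policy $\pi$ has a vector $w_\pi$ with $\|w_\pi\|_2\le b$ and $\sup_x|Q_\pi(x)-\phi(x)^\top w_\pi|\le\epsilon$.
\end{assumption}

\citet{weisz2022} state Assumption~\ref{asm:real} for deterministic policies only. For finite $\cS$ the two versions are equivalent, because every value function is a convex combination of those of deterministic policies \citep{dadashi2019}.

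Fix a target $\kappa\in(0,H]$ and a failure probability $\delta\in(0,1)$. The notation $\tO$ hides factors polylogarithmic in $d$, $H$, $b$, $1/\kappa$ and $1/\delta$. It hides no dependence on $|\cA|$. We use the parameters
\begin{equation}\label{eq:params}
\omega=\frac{\kappa}{200H},\quad \lambda=\Big(\frac{\omega}{16b}\Big)^2,\quad D=\Big\lceil1+4d\log\Big(2+\frac2\lambda\Big)\Big\rceil,\quad n=\Big\lceil H\log\frac{8H\sqrt D}{\omega}\Big\rceil,
\end{equation}
and $J=\lceil\log_2(4/\delta)\rceil$. The analysis also uses $\bom=\max\{\omega,32\epsilon\sqrt D\}$.

A \emph{rollout} of $\pi$ from $x$ makes $n$ queries, observes $s_1,\dots,s_n$, and has return $\sum_{t<n}\gamma^tr(s_t,a_t)\in[0,H]$. Its mean return is below $Q_\pi(x)$ by at most
\begin{equation}\label{eq:trunc}
\gamma^nH\le\omega/(8\sqrt D).
\end{equation}

\section{Algorithm}\label{sec:algo}

Both planners are built from the following objects.

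\paragraph{Core set}
For a list $z_1,\dots,z_k$ of vectors in the unit ball, let $\Sigma=\lambda I+\sum_iz_iz_i^\top$. The list \emph{covers} $z$ if $z^\top\Sigma^{-1}z\le1$. A list covers its own members, and a covered vector stays covered when the list grows. To \emph{extend} a list by finitely many vectors, we scan them and append each one that is not covered when its turn comes. A \emph{core set} is a list obtained by extensions from a list with at most one member. A core set \emph{for} a family of vectors is the extension of the empty list by that family. We define
\[
\alpha_i(z)=z_i^\top\Sigma^{-1}z,\qquad \Fit(q)=\Sigma^{-1}\sum_iq_iz_i,\qquad\text{so that}\quad z^\top\Fit(q)=\sum_i\alpha_i(z)q_i .
\]
These terms apply to state-action pairs through their features.

\paragraph{Good set}
The \emph{good set} $\cG$ of a core set of pairs consists of the states $s$ such that $(s,a)$ is covered for every $a\in\cA$. Fix any action $a_0$, and let $\pi_0$ be the policy that always takes it. A policy is \emph{admissible} if it takes $a_0$ at every state outside $\cG$. Let $Q^\cG$ and $V^\cG$ be the value functions of an optimal admissible policy.

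\paragraph{Action rules}
An \emph{action rule} $A$ assigns a nonempty set $A(s)\subseteq\cA$ to each state. A policy \emph{obeys} $A$ if it uses only actions in $A(s)$ at $s$. The softmax policies of the rule are
\begin{equation}\label{eq:softmax}
\pi_\theta(a|s)\propto\mathbf 1\{a\in A(s)\}\exp\big(\phi(s,a)^\top\theta\big),\qquad\theta\in\R^d.
\end{equation}
Both planners use rules with $A(s)=\{a_0\}$ outside $\cG$, so their policies are admissible.

\subsection{Subroutines: \textsc{Explore} and \textsc{Select}}

\textsc{Explore} (Algorithm~\ref{alg:explore}) grows a core set $\cC=(x_1,\dots,x_{|\cC|})$ until rollouts of $\pi_0$ from its members stay in the good set. It is called once. Afterward $\cC$ and $\cG$ never change, even when later policies leave $\cG$. We call the states of the pairs in $\cC$ \emph{core states}. By construction $\rho$ is a core state, and all core states are in $\cG$.

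\begin{algorithm}[ht]
\caption{\textsc{Explore}}\label{alg:explore}
\begin{algorithmic}[1]
\STATE Start with $\cC=((\rho,a_0))$ and extend it by $\{\rho\}\times\cA$. Pairs enter $\cC$ unmarked.
\WHILE{some $x\in\cC$ is unmarked}
\STATE Run $m_0=\lceil8H\sqrt D\,\omega^{-1}\log(8D/\delta)\rceil$ rollouts of $\pi_0$ from $x$.
\STATE If they observe a state outside the good set, pick one such $s$ and extend $\cC$ by $\{s\}\times\cA$. Otherwise mark $x$.
\ENDWHILE
\STATE \textbf{return} $\cC$, which determines $\cG$.
\end{algorithmic}
\end{algorithm}

\textsc{Select} receives $J$ policies. It estimates the value of each at $\rho$ from $\lceil2\omega^{-2}\log(8J/\delta)\rceil$ rollouts, with the first action drawn from the policy, and returns the one with the largest estimate.

\subsection{Policy iteration with single rollouts}

Algorithm~\ref{alg:mc} is our first planner. For $s\in\cG$ it forms $A(s)$ by scanning $\cA$ in a fixed order and keeping each action whose feature is farther than $\sqrt\lambda$ from those already kept. By the usual volume bound,
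\[
\log|A(s)|\le\Lambda:=\min\big\{\log|\cA|,\ d\log(1+2/\sqrt\lambda)\big\}.
\]

\begin{algorithm}[ht]
\caption{\mcalg}\label{alg:mc}
\begin{algorithmic}[1]
\STATE $\cC\leftarrow\textsc{Explore}$, \ $K\leftarrow\lceil H^2\Lambda/\omega^2\rceil$, \ $\eta\leftarrow(2/H)\sqrt{\Lambda/K}$.
\FOR{$J$ independent repetitions}
\STATE $\theta_1\leftarrow0$.
\FOR{$k=1,\dots,K$}
\STATE For each $x_i\in\cC$, let $q_i$ be the return of one rollout of $\pi_k:=\pi_{\theta_k}$ from $x_i$.
\STATE $w_k\leftarrow\Fit(q)$, \ $\theta_{k+1}\leftarrow\theta_k+\eta w_k$.
\ENDFOR
\STATE Draw one candidate uniformly from $\pi_1,\dots,\pi_K$.
\ENDFOR
\STATE \textbf{return} the result of \textsc{Select} on the $J$ candidates.
\end{algorithmic}
\end{algorithm}

\subsection{Policy iteration with variance reduction}\label{sec:vr}

The second planner works in stages. A stage has an accuracy level $\xi\in[\omega,2)$ and receives a vector $\bar w$ such that $\phi^\top\bar w$ is a rough estimate of $Q^\cG$. Its parameters are
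\begin{gather*}
\Delta=200\sqrt DH\xi,\qquad R=4H\Delta,\qquad R'=7\sqrt DR,\qquad \zeta=\frac{\xi}{8DH^2|\cA|R'},\\
M=H+1+R',\qquad\eta=\xi/M^2,\qquad K=\lceil2M^2\xi^{-2}\log|\cA|\rceil,\\
m=\lceil\iota d/\zeta\rceil,\qquad n_1=\lceil\iota dDR^2/\xi^2\rceil,\qquad n_2=n_1+\lceil\iota H/\xi^2\rceil,
\end{gather*}
where $\iota=C\log(2bdH|\cA|/(\omega\delta))$ for a large enough absolute constant $C$. Note that $R/\xi$, $\zeta$, $m$ and $n_1$ do not depend on $\xi$. The stage collects its data in six steps.

\begin{enumerate}
\item \emph{Actions.} For $s\in\cG$, let $A(s)$ contain the actions for which $\phi(s,a)^\top\bar w$ is within $2\Delta$ of its maximum over $\cA$, and let $\mu(s)$ be a maximizer. Outside $\cG$, let $A(s)=\{a_0\}$ and $\mu(s)=a_0$.

\item \emph{Test pairs.} Define a distribution $\nu$ on pairs as follows. Draw $T_1,T_2$ independently from the law $(1-\gamma)\gamma^t$, $t\ge0$. Follow $\mu$ from a uniformly chosen pair of $\cC$, and let $s$ be the state at time $T_1$. Choose $a\in\cA$ uniformly, follow $\mu$ from $(s,a)$, and output the pair at time $T_2$ of this second trajectory.

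Draw $y_1,\dots,y_m$ independently from $\nu$. Query each $y_j$ $n_1$ times to get a batch $\cY_j$ of next states, with empirical distribution $\hat P_j$. For any policy $\pi$, put $\psi_j^\pi=\phi(y_j)-\gamma\hat P_j\phi_\pi$.

\item \emph{Weights.} Draw two fresh next states $s,s'$ of $y_j$. Let $Z_1,Z_2$ and $Z_1',Z_2'$ be the returns of independent rollouts of $\mu$ from $(s,\mu(s))$ and $(s',\mu(s'))$, respectively. Let $\hat v_j$ be the average of $\gamma^2(Z_1-Z_1')(Z_2-Z_2')/2$ over $\lceil\iota H^2\rceil$ repetitions of this experiment. Set $\hat\sigma_j=(2+\max\{\hat v_j,0\}/(H+R^2))^{1/2}$.

\item \emph{Design.} Build a core set for the vectors $\psi^\mu_j/(2\hat\sigma_j)$, $j\le m$. Let $\mathcal I$ be the set of indices of its members, and let $(\alpha_{ji})_{i\in\mathcal I}$ be the coefficients of the $j$-th vector. For $i\in\mathcal I$, query $y_i$ another $n_2$ times, and let $\tilde P_i$ be the empirical distribution of this new batch.

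\item \emph{Control variate.} Let $\cZ$ contain all pairs $(s,a)$ in which $s$ is a core state, the state of a test pair, or a member of a batch from Step 2 or 4. Build a core set for $\cZ$. At each of its members, average the returns of $\lceil\iota/\xi^2\rceil$ rollouts of $\mu$. Let $\bar u$ be the fit to these averages.

\item \emph{Corrected rewards.} Put $\tilde r_i=r(y_i)+\gamma(\tilde P_i-\hat P_i)(\phi_\mu^\top\bar u)$ for $i\in\mathcal I$, and $\hat r_j=\hat\sigma_j\sum_{i\in\mathcal I}\alpha_{ji}\tilde r_i/\hat\sigma_i$ for $j\le m$.
\end{enumerate}

For every policy $\pi$, these data define the convex set
\begin{equation}\label{eq:W}
\cW(\pi)=\Big\{w:\ \|w\|_2\le3b,\ \ \max_{j\le m}\frac{|w^\top\psi_j^\pi-\hat r_j|}{\hat\sigma_j}\le7\xi,\ \ \max_{x\in\cZ}|\phi(x)^\top(w-\bar u)|\le3R\Big\}.
\end{equation}
The routine \textsc{Improve} takes a \emph{target}, which is either a pair $x_i\in\cC$ or the state $\rho$. It makes no queries. Starting from $\theta_1=0$, it does the following for $k=1,\dots,K$:
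\begin{itemize}
\item[(a)] It sets $\pi_k=\pi_{\theta_k}$, and it sets $c_k=\phi(x_i)$ or $c_k=\phi_{\pi_k}(\rho)$ according to the target.
\item[(b)] It finds $w_k\in\cW(\pi_k)$ that minimizes $c_k^\top w$ over this set to within $\xi$, and sets $\theta_{k+1}=\theta_k+\eta w_k$.
\end{itemize}
Step (b) uses $\cO(d^2\log(6b/\xi))$ iterations of the ellipsoid method. If these produce no feasible point, the planner stops and returns $\pi_0$. Algorithm~\ref{alg:vr} puts the stages together.

\begin{algorithm}[ht]
\caption{\vralg}\label{alg:vr}
\begin{algorithmic}[1]
\STATE $\cC\leftarrow\textsc{Explore}$, \ $\bar w\leftarrow0$, \ $T\leftarrow\lceil\log_2(1/\omega)\rceil$.
\FOR{$\xi=2^T\omega,\ 2^{T-1}\omega,\ \dots,\ 2\omega$}
\STATE Carry out Steps 1--6 with $(\xi,\bar w)$.
\STATE For each $x_i\in\cC$, run \textsc{Improve} with target $x_i$ and set $q_i\leftarrow\frac1K\sum_k\phi(x_i)^\top w_k$.
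\STATE $\bar w\leftarrow\Fit(q)$, computed on $\cC$.
\ENDFOR
\STATE Carry out Steps 1--6 with $(\omega,\bar w)$, and run \textsc{Improve} with target $\rho$.
\STATE \textbf{return} the result of \textsc{Select} on $J$ independent uniform draws from $\pi_1,\dots,\pi_K$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:guarantee}

Our first theorem holds at every accuracy, and its planner does not need to know $\epsilon$.

\begin{theorem}[Main result for \mcalg]\label{thm:mc}
Under Assumptions~\ref{asm:bounded} and~\ref{asm:real}, with probability at least $1-\delta$, Algorithm~\ref{alg:mc} returns a policy $\pi$ with
\[
V^*(\rho)-V_\pi(\rho)\le\kappa+256\,\epsilon\sqrt DH=\kappa+\tO(\epsilon\sqrt dH).
\]
It uses only local access, its computational cost is $\poly(d,H,|\cA|,\frac1\kappa,\log\frac1\delta,\log b)$, and its query cost is
\[
\tO\Big(\frac{d\min\{d,\log|\cA|\}H^5}{\kappa^2}+\frac{d^{3/2}H^3}{\kappa}\Big).
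\]
\end{theorem}

The proof is in Appendix~\ref{apx:mc}. Variance reduction removes two more factors of $H$ from the leading term.

\begin{theorem}[Main result for \vralg]\label{thm:vr}
Let Assumptions~\ref{asm:bounded} and~\ref{asm:real} hold, and suppose that $\kappa\ge6400\,\epsilon\sqrt DH$. With probability at least $1-\delta$, Algorithm~\ref{alg:vr} returns a $\kappa$-optimal policy after
\[
\tO\Big(\frac{dH^3\log|\cA|}{\kappa^2}+d^6H^8|\cA|\log^2|\cA|\Big)
\]
local-access queries and $\poly(d,H,|\cA|,\frac1\kappa,\log\frac1\delta,\log b)$ operations.
\end{theorem}

The proof is in Appendix~\ref{apx:vr}. The next theorem, proved in Appendix~\ref{apx:lower}, adapts the lower bound of \citet{weisz2022} to a prescribed number of actions.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge3$, $|\cA|\ge2$, $\gamma\ge1/2$, $\kappa\le H/400$ and $b\ge2H\sqrt d$. Suppose that a planner with random access makes at most $N$ queries, and returns a $\kappa$-optimal policy with probability at least $7/8$ whenever Assumptions~\ref{asm:bounded} and~\ref{asm:real} hold with $\epsilon=0$. Then $N\ge c\,d\min\{d,\log|\cA|\}H^3/\kappa^2$ for an absolute constant $c>0$.
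\end{theorem}

\paragraph{Query and computational costs}
Compared with $d^2H^6/\kappa^2$, the first term in Theorem~\ref{thm:mc} is smaller by a factor of $H\max\{1,d/\log|\cA|\}$. The second is smaller by a factor of at least $\sqrt dH^2$. Theorems~\ref{thm:vr} and~\ref{thm:lower} match up to logarithmic factors, including $\log|\cA|$, when $\kappa\le(|\cA|d^5H^5)^{-1/2}$. We do not claim optimality for larger $\kappa$. There the additive term of Theorem~\ref{thm:vr} dominates, and unlike the bound of Theorem~\ref{thm:mc} it grows linearly with $|\cA|$. Each planner returns one stationary randomized policy, described by $\cO(d^2)$ numbers, which runs without the simulator.

\paragraph{Sub-optimality}
For $\epsilon=0$, both theorems allow any $\kappa$. For $\epsilon>0$, both reach sub-optimality $\tO(\epsilon\sqrt dH)$, which is the best possible order at polynomial query cost \citep{weisz2022}. At this accuracy the leading term of Theorem~\ref{thm:vr} is $\tO(H\log|\cA|/\epsilon^2)$, while \citet{weisz2022} use $\tO(dH^4/\epsilon^2)$ queries.

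\paragraph{Proof sketch}
The first two steps are common to both planners.

\paragraph{Step 1: Interpolation on a core set}
We need the following standard facts (Appendix~\ref{apx:core}).

\begin{lemma}\label{lem:core}
Every core set has at most $D$ members. If it covers $z$, then $\|\alpha(z)\|_2\le1$, $\|\alpha(z)\|_1\le\sqrt D$ and $\|z-\sum_i\alpha_i(z)z_i\|_2\le\sqrt\lambda$. If a core set of pairs $(x_i)$ covers $x$, then for every policy $\pi$,
\begin{equation}\label{eq:interp}
\Big|Q_\pi(x)-\sum_i\alpha_i(\phi(x))Q_\pi(x_i)\Big|\le\bom/8.
\end{equation}
\end{lemma}

\paragraph{Step 2: Transfer from one policy}
Suppose that a policy must pay a toll $\ell(s)$ whenever it deviates from a base policy $\mu$ at $s$, and that it may not deviate at all outside $\cG$. The next lemma says that these restrictions cost little, provided that $\mu$ itself, started from the core set, rarely meets them.

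\begin{lemma}[Transfer lemma]\label{lem:transfer}
Let $(x_i)$ be a core set with good set $\cG\neq\emptyset$, and let $\xi\ge\bom$. Let $A$ be an action rule, $Q^A$ the Q-function of an optimal policy among those that obey $A$, and $\mu$ a deterministic policy that obeys $A$. Let $\ell:\cS\to[0,\infty)$ be bounded. Define $B=\{s\notin\cG:|A(s)|>1\}$, $\tau=\inf\{t\ge1:s_t\in B\}$, and
\[
L_i=\E^\mu_{x_i}\Big[\sum_{1\le t<\tau}\gamma^t\ell(s_t)+H\gamma^\tau\Big],
\]
where $\gamma^\infty=0$. If $\|L\|_2\le\xi/4$, then there is a deterministic policy $\pi$ that obeys $A$, equals $\mu$ outside $\cG$, and satisfies
\[
Q_\pi(x)-\E^\pi_x\sum_{t\ge1}\gamma^t\ell(s_t)\mathbf 1\{a_t\ne\mu(s_t)\}\ \ge\ Q^A(x)-2H\xi\qquad\text{for all }x\in\cG\times\cA.
\]
\end{lemma}

The proof (Appendix~\ref{apx:transfer}) switches the restrictions on gradually. As long as their effect on $\cG\times\cA$ is at most $\xi$, the perturbed value function is the value of an actual policy. The effect is then nearly linear, so \eqref{eq:interp} bounds it by $\xi/2$. By continuity it can never reach $\xi$. Taking $\ell=0$ justifies \textsc{Explore}.

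\begin{corollary}\label{cor:explore}
\textsc{Explore} makes $\tO(d^{3/2}H^3/\kappa)$ queries. With probability at least $1-\delta/4$, its output satisfies $V^*(\rho)-V^\cG(\rho)\le2H\bom$.
\end{corollary}

\paragraph{Step 3: Averaging the noise}
It remains to compete with admissible policies. These make decisions only in $\cG$, where the fit to single rollouts is nearly unbiased and has variance $\cO(H^2)$. Exponential weights averages this noise over the iterations, so no individual policy has to be evaluated accurately. The analysis is done in expectation at each state. It needs no union bound over feature directions, which is how $\log|\cA|$ replaces a factor of $d$. This gives Theorem~\ref{thm:mc}.

\paragraph{Step 4: Paying for the variance once}
Within a stage of Algorithm~\ref{alg:vr}, all policies under consideration have values within $R$ of $V_\mu$. The sampling error $(\hat P_j-P(\cdot|y_j))V_\pi$ of a small batch is therefore almost the same for all of them. One corrected reward per test pair cancels it. The ideal correction is $w_\mu^\top\psi^\mu_j$, which is linear in a known vector, so only $D$ test pairs need a large batch. The total variance bound then shows that $\tO(H^3\log|\cA|/\kappa^2)$ samples at each of them, on top of $n_1$, are enough. The Bellman constraints in \eqref{eq:W} generalize only under $\nu$, which need not cover the optimal policy. We treat their violations as a toll and apply Lemma~\ref{lem:transfer} a second time. This gives Theorem~\ref{thm:vr}.

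\section{Conclusion}

Under $Q_\pi$-realizability, the rollouts of one arbitrary policy are enough to build a core set for near-optimal local planning. This yields a simple planner that improves the known query cost at every accuracy, and a variance-reduced planner that attains the minimax rate $dH^3/\kappa^2$ at high accuracy. It remains open whether that rate holds for all $\kappa$, and whether a polynomial-time planner can attain it with an additive term that does not grow polynomially in the number of actions.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:core}}\label{apx:core}

We use Lemma~5.1 of \citet{yin2022} with threshold $1$, a result that goes back to \citet{russo2013}. It states that a sequence in the unit ball in which no vector is covered by its predecessors has length at most $\frac{2e}{e-1}d\log(2+2/\lambda)$. A core set with its first member removed is such a sequence. Hence a core set has at most $D$ members.

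Let $z$ be covered. Then $\|\alpha(z)\|_2^2=z^\top\Sigma^{-1}(\Sigma-\lambda I)\Sigma^{-1}z\le z^\top\Sigma^{-1}z\le1$, and the $\ell_1$ bound follows by Cauchy--Schwarz. Also $z-\sum_i\alpha_i(z)z_i=\lambda\Sigma^{-1}z$, whose squared norm is at most $\lambda z^\top\Sigma^{-1}z\le\lambda$. Finally, replacing $Q_\pi$ by $\phi^\top w_\pi$ bounds the left side of \eqref{eq:interp} by $\epsilon(1+\sqrt D)+b\sqrt\lambda\le\bom/16+\omega/16$. \qed

\section{Proofs of Lemma~\ref{lem:transfer} and Corollary~\ref{cor:explore}}\label{apx:transfer}

For a bounded $v:\cS\to\R$, write $q_v=r+\gamma Pv$. For a policy $\pi$, write $q_v(s,\pi)=\sum_a\pi(a|s)q_v(s,a)$ and $P_\pi v(s)=\sum_a\pi(a|s)Pv(s,a)$. We use the following observation twice:
\begin{equation}\label{eq:sandwich}
\text{if }\ \min_aq_v(s,a)\le v(s)\le\max_aq_v(s,a)\ \text{ for all }s,\ \text{ then }v=V_\pi\text{ and }q_v=Q_\pi\text{ for some policy }\pi.
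\end{equation}
Indeed, mixing a minimizing and a maximizing action at each state gives a policy with $v=q_v(\cdot,\pi)$, and $V_\pi$ is the only bounded solution of that equation.

\paragraph{A near-optimal value function with slack}
Let $U$ be the optimal value function when policies must obey $A$ and pay $\xi$ for each deviation from $\mu$:
\[
U(s)=\max\Big\{q_U(s,\mu),\ \max_{a\in A(s)}q_U(s,a)-\xi\Big\}.
\]
Any policy pays at most $H\xi$ in total, so $q_U\ge Q^A-H\xi$. Let $c(s)=U(s)-q_U(s,\mu)\ge0$. If $c(s)>0$, then $|A(s)|>1$ and there is an action $a^+(s)\in A(s)\setminus\{\mu(s)\}$ with
\begin{equation}\label{eq:slack}
q_U(s,a^+(s))=U(s)+\xi.
\end{equation}
By \eqref{eq:sandwich}, $U=V_{\pi^U}$ for some policy $\pi^U$. In particular $U\le H$.

\paragraph{A path of perturbations}
Let $f=\min\{c,\ell\}$ on $\cG$ and $f=c$ outside $\cG$. Since $c(s)=0$ when $|A(s)|=1$, we have $f\le\ell$ outside $B$. For $\beta\in[0,1]$, let $\mu_\beta$ be the policy that equals $(1-\beta)\pi^U+\beta\mu$ on $B$ and $\mu$ elsewhere. Define
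\[
g_\beta=\beta(I-\gamma P_{\mu_\beta})^{-1}f\ge0,\qquad v_\beta=U-g_\beta,\qquad F(\beta)=\sup_{x\in\cG\times\cA}\gamma Pg_\beta(x).
\]
Thus $g_\beta=\beta f+\gamma P_{\mu_\beta}g_\beta$. The operator $\gamma P_{\mu_\beta}$ is affine in $\beta$ and has sup-norm $\gamma<1$. Hence $g_\beta$ is continuous in $\beta$ in the sup-norm, and $F$ is continuous. Also $F(0)=0$.

\paragraph{If $F(\beta)\le\xi$, then $F(\beta)\le\xi/2$}
Assume that $F(\beta)\le\xi$, and write $g=g_\beta$ and $v=v_\beta$. We check the hypothesis of \eqref{eq:sandwich} at every state.
\begin{itemize}
\item If $s\in B$, then $f(s)=c(s)$, so $q_v(s,\mu_\beta)=U(s)-\beta c(s)-\gamma P_{\mu_\beta}g(s)=v(s)$.
\item If $s\notin B$ and $c(s)=0$, then $f(s)=0$, so $q_v(s,\mu)=U(s)-\gamma P_\mu g(s)=v(s)$.
\item If $s\notin B$ and $c(s)>0$, then $s\in\cG$. Since $\beta f\le c$, we have $q_v(s,\mu)=U(s)-c(s)-\gamma P_\mu g(s)\le v(s)$. By \eqref{eq:slack}, $q_v(s,a^+(s))\ge U(s)+\xi-F(\beta)\ge U(s)\ge v(s)$.
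\end{itemize}
So $v=V_{\pi'}$ for some policy $\pi'$. It follows that $g=U-v\le H$ and that $\gamma Pg=Q_{\pi^U}-Q_{\pi'}$.

Outside $B$ we have $g=\beta f+\gamma P_\mu g$ and $f\le\ell$. Unrolling this equation up to time $\tau$ gives
\[
0\le\gamma Pg(x_i)=\E^\mu_{x_i}\Big[\sum_{1\le t<\tau}\gamma^t\beta f(s_t)+\gamma^\tau g(s_\tau)\Big]\le L_i .
\]
Now apply \eqref{eq:interp} to $\pi^U$ and to $\pi'$. For every $x\in\cG\times\cA$,
\[
\gamma Pg(x)\le\sum_i\alpha_i(\phi(x))\,\gamma Pg(x_i)+\bom/4\le\|L\|_2+\bom/4\le\xi/2 .
\]

\paragraph{The policy}
The continuous function $F$ starts at $0$ and takes no value in $(\xi/2,\xi]$. Therefore $F(1)\le\xi/2$. From now on let $g=g_1=f+\gamma P_\mu g$ and $v=U-g$. Define $\pi(s)=a^+(s)$ if $s\in\cG$ and $\ell(s)<c(s)$, and $\pi(s)=\mu(s)$ otherwise.

In the first case $g(s)\ge f(s)=\ell(s)$, so $q_v(s,\pi)-\ell(s)\ge U(s)-\ell(s)\ge v(s)$. In the second case $f(s)=c(s)$, so $q_v(s,\pi)=v(s)$. At every state, then,
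\[
v(s)\le q_v(s,\pi)-\ell(s)\mathbf 1\{\pi(s)\ne\mu(s)\}.
\]
Iterating this inequality shows that the value of $\pi$ net of tolls is at least $v$. For $x\in\cG\times\cA$, the left side of the inequality in the lemma is thus at least $q_v(x)=q_U(x)-\gamma Pg(x)\ge Q^A(x)-H\xi-\xi/2$. This proves Lemma~\ref{lem:transfer}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:explore}]
Each pass of the loop marks a pair or adds at least one, so there are at most $2D$ passes. The query cost is at most $2Dm_0n=\tO(d^{3/2}H^3/\kappa)$.

Let $p=\omega/(8H\sqrt D)$, and condition on the history before a pass. If a rollout from the chosen pair leaves the current good set with probability more than $p$, then the pair is marked with probability at most $e^{-pm_0}\le\delta/(8D)$. The good set only grows. So with probability at least $1-\delta/4$, a rollout of $\pi_0$ from any $x_i\in\cC$ leaves the final $\cG$ with probability at most $p$.

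On this event, apply Lemma~\ref{lem:transfer} with $A\equiv\cA$, $\mu=\pi_0$, $\ell=0$ and $\xi=\bom$. Its hypothesis holds because $L_i\le H(p+\gamma^n)\le\omega/(4\sqrt D)$ by \eqref{eq:trunc}. The policy it provides is admissible, so $Q^\cG\ge Q^*-2H\bom$ on $\cG\times\cA$. Since $\rho\in\cG$, maximizing over the action at $\rho$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:mc}}\label{apx:mc}

We first record what \textsc{Select} achieves.

\begin{lemma}\label{lem:select}
Let $J$ admissible candidates be drawn independently from a law with $\E[V^\cG(\rho)-V_\pi(\rho)]\le\Gamma$. With probability at least $1-\delta/2$, \textsc{Select} returns a policy with $V^\cG(\rho)-V_\pi(\rho)\le2\Gamma+2H\omega$. It makes $\tO(H^3/\kappa^2)$ queries.
\end{lemma}
\begin{proof}
The gap $V^\cG(\rho)-V_\pi(\rho)$ is nonnegative. By Markov's inequality, some candidate has gap at most $2\Gamma$, except with probability $2^{-J}\le\delta/4$. By Hoeffding's inequality and \eqref{eq:trunc}, all $J$ estimates are accurate to $H\omega/2+\omega/8\le H\omega$, except with probability $\delta/4$. The cost is $\tO(n/\omega^2)$.
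\end{proof}

Condition on the output of \textsc{Explore}, and consider one repetition. Let $\E_k$ be the expectation given everything before iteration $k$. Fix $s\in\cG$. For each action $a$, the quantity $\phi(s,a)^\top w_k=\sum_i\alpha_i(\phi(s,a))q_i$ is a linear combination of conditionally independent variables in $[0,H]$, with $\|\alpha\|_2\le1$. By \eqref{eq:trunc}, Lemma~\ref{lem:core} and Hoeffding's lemma,
\begin{align}
|\E_k\,\phi(s,a)^\top w_k-Q_{\pi_k}(s,a)|&\le\bom/4,\label{eq:bias}\\
\E_k\exp\big(\eta\,\phi(s,a)^\top w_k\big)&\le\exp\big(\eta Q_{\pi_k}(s,a)+\eta\bom/4+\eta^2H^2/8\big).\label{eq:mgf}
\end{align}
Let $\Phi_k=\log\big(|A(s)|^{-1}\sum_{a\in A(s)}\exp(\phi(s,a)^\top\theta_k)\big)$, so that $\Phi_1=0$. We use Jensen's inequality, then \eqref{eq:mgf}, and then Hoeffding's lemma for $Q_{\pi_k}(s,a)\in[0,H]$ with $a\sim\pi_k(\cdot|s)$:
\[
\E_k[\Phi_{k+1}-\Phi_k]\le\log\sum_a\pi_k(a|s)\,\E_k e^{\eta\phi(s,a)^\top w_k}\le\eta V_{\pi_k}(s)+\frac{\eta\bom}4+\frac{\eta^2H^2}4 .
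\]
On the other hand, $\Phi_{K+1}\ge\eta\sum_k\phi(s,a)^\top w_k-\Lambda$ for every $a\in A(s)$. Taking expectations and using \eqref{eq:bias},
\[
\E\,\frac1K\sum_{k=1}^K\big(Q_{\pi_k}(s,a)-V_{\pi_k}(s)\big)\le\frac\bom2+\frac{\eta H^2}4+\frac\Lambda{\eta K}=\frac\bom2+H\sqrt{\frac\Lambda K}\le\frac{3\bom}2 .
\]
Every action in $\cA$ has a feature within $\sqrt\lambda$ of that of some action in $A(s)$. Under any policy, the Q-values of the two differ by at most $2\epsilon+b\sqrt\lambda\le\bom/8$. So the left side above is at most $2\bom$ for all $(s,a)\in\cG\times\cA$. For $s\notin\cG$ and $a=a_0$ it is zero, because every $\pi_k$ takes $a_0$ at $s$.

Apply \eqref{eq:pdl} with $\pi=\pi_k$ and with $\pi'$ an optimal admissible policy, which is determined by $\cG$. This gives $\E\frac1K\sum_k(V^\cG(\rho)-V_{\pi_k}(\rho))\le2H\bom$. By Lemma~\ref{lem:select} and Corollary~\ref{cor:explore}, with probability at least $1-\delta$ the sub-optimality of the output is at most $8H\bom\le\kappa+256\epsilon\sqrt DH$.

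The iterations make at most $JKDn=\tO(d\Lambda H^5/\kappa^2)$ queries. Adding the costs of \textsc{Explore} and \textsc{Select} gives the stated bound. Each query and each fit takes $\poly(D,|\cA|)$ operations. \qed

\section{Proof of Theorem~\ref{thm:vr}}\label{apx:vr}

The hypothesis on $\kappa$ means that $\bom=\omega$. Hence $\epsilon\le\xi/(32\sqrt D)$ in every stage. We prove the following statement about a single stage.

\begin{lemma}\label{lem:stage}
Condition on the history before a stage, and suppose that
\begin{equation}\label{eq:invariant}
|\phi(x)^\top\bar w-Q^\cG(x)|\le\Delta\qquad\text{for all }x\in\cG\times\cA.
\end{equation}
With probability at least $1-\delta/(4(T+1))$, the stage makes $\tO(dH\xi^{-2}\log|\cA|+d^6H^8|\cA|\log^2|\cA|)$ queries, no run of \textsc{Improve} stops early, and:
\begin{itemize}
\item[(i)] the run with target $x_i$ satisfies $|\frac1K\sum_k\phi(x_i)^\top w_k-Q^\cG(x_i)|\le88H\xi$, for each $x_i\in\cC$;
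\item[(ii)] the run with target $\rho$ satisfies $V^\cG(\rho)-\frac1K\sum_kV_{\pi_k}(\rho)\le91H\xi$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:vr} from Lemma~\ref{lem:stage}]
In the first stage $\xi\ge1$, so \eqref{eq:invariant} holds with $\bar w=0$. If (i) holds in a stage, then by Lemma~\ref{lem:core} the new $\bar w$ has error at most $88\sqrt DH\xi+\omega/8\le200\sqrt DH(\xi/2)$ on $\cG\times\cA$. This is \eqref{eq:invariant} for the next stage. So with probability at least $1-\delta/4$ all $T+1$ stages succeed, and (ii) holds with $\xi=\omega$. By Lemma~\ref{lem:select} and Corollary~\ref{cor:explore}, with probability at least $1-\delta$ the sub-optimality of the output is at most $(182+2+2)H\omega\le\kappa$.

The values of $\xi^{-2}$ sum to $\cO(H^2/\kappa^2)$ over the stages, and $T=\tO(1)$. The cost of \textsc{Explore} is absorbed because $d^{3/2}H^3/\kappa\le dH^3/\kappa^2+d^2H^3$. This proves the query bound. The planner solves at most $(T+1)D\max_\xi K$ convex programs, each with polynomially many explicit constraints, so its computational cost is polynomial.
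\end{proof}

In the rest of this appendix we fix a stage and assume \eqref{eq:invariant}. The rule $A$, the policy $\mu$ and the distribution $\nu$ are then fixed. Write $P_j=P(\cdot|y_j)$ and $\Theta=\{\theta:\|\theta\|_2\le3b\eta K\}$. Every iterate $\theta_k$ lies in $\Theta$. Let $\clip_R$ denote projection onto $[-R,R]$, and define
\[
\sigma(x)=\Big(1+\frac{\Var_x(\gamma V_\mu)}{H+R^2}\Big)^{1/2}\ge1 .
\]

\subsection{Policies that obey the action rule}

\begin{lemma}\label{lem:obey}
Some optimal admissible policy obeys $A$, so $Q^A=Q^\cG$. Every $\pi$ that obeys $A$ satisfies $\|V_\pi-V_\mu\|_\infty\le R$, $\|Q_\pi-Q_\mu\|_\infty\le R$, and $\E^\pi_x\sum_{t\ge0}\gamma^t\sigma(s_t,a_t)\le3H$ for all $x$.
\end{lemma}
\begin{proof}
Let $s\in\cG$. By \eqref{eq:invariant}, every maximizer of $Q^\cG(s,\cdot)$ is in $A(s)$, and every $a\in A(s)$ has $Q^\cG(s,a)\ge V^\cG(s)-4\Delta$. Outside $\cG$ we have $Q^\cG(s,a_0)=V^\cG(s)$. By \eqref{eq:pdl}, $0\le V^\cG-V_\pi\le4H\Delta=R$. The same holds for $\mu$, which gives both sup-norm bounds.

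Since $\gamma PV_\pi=Q_\pi-r$, we have $\Var_x(\gamma V_\pi)\le\gamma P(V_\pi^2)(x)-Q_\pi(x)^2+2H$. By Jensen's inequality, $V_\pi(s)^2\le\sum_a\pi(a|s)Q_\pi(s,a)^2$. The discounted sum along $\pi$ therefore telescopes, and $\E^\pi_x\sum_t\gamma^t\Var_{s_t,a_t}(\gamma V_\pi)\le2H^2$. Moreover $\Var_x(\gamma V_\mu)\le2\Var_x(\gamma V_\pi)+2R^2$. Hence
\[
\E^\pi_x\sum_t\gamma^t\sigma(s_t,a_t)^2\le H+\frac{4H^2+2HR^2}{H+R^2}\le5H .
\]
Cauchy--Schwarz gives the last claim.
\end{proof}

\subsection{Concentration}

Let $h_u=\clip_R(\phi_\mu^\top u-V_\mu)$, and define a class of functions on $\cS$ by
\[
\mathcal F=\{h_u:\|u\|_2\le DH/\lambda\}\ \cup\ \{V_{\pi_\theta}-V_\mu:\theta\in\Theta\}.
\]
Consider a pair $y$ with a batch $\cY$ of $n_1$ next states and empirical distribution $\hat P$. For $\theta,e\in\R^d$, we say that $(y,\cY)$ \emph{passes $(\theta,e)$ at level $t$} if
\begin{equation}\label{eq:pass}
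|(\phi(y)-\gamma\hat P\phi_{\pi_\theta})^\top e|\le(24+t)\xi\sigma(y)\quad\text{and}\quad\max_{x\in\{y\}\cup(\cY\times\cA)}|\phi(x)^\top e|\le6R+t\xi .
\end{equation}
Let $p_{\theta,e}(y)$ be the probability that $y$, with a fresh batch, does not pass $(\theta,e)$ at level $2$.

\begin{lemma}\label{lem:events}
If $C$ is large enough, the following all hold with probability at least $1-\delta/(4(T+1))$.
\begin{itemize}
\item[(E1)] All times $T_1,T_2$ drawn in Step 2 are at most $\iota H$, and $\sigma(y_j)\le\hat\sigma_j\le2\sigma(y_j)$ for all $j$.
\item[(E2)] $|\phi(x)^\top\bar u-Q_\mu(x)|\le R$ for all $x\in\cZ$.
\item[(E3)] $|(\hat P_j-P_j)h|\le\xi/\sqrt D$ and $|(\tilde P_i-P_i)h|\le\xi/\sqrt D$ for all $h\in\mathcal F$, $j\le m$ and $i\in\mathcal I$.
\item[(E4)] $|\sum_{i\in\mathcal I}\alpha_{ji}\hat\sigma_i^{-1}\gamma(\tilde P_i-P_i)V_\mu|\le\xi$ for all $j$.
\item[(E5)] For all $\theta\in\Theta$ and $\|e\|_2\le4b$: if every $(y_j,\cY_j)$ passes $(\theta,e)$ at level $0$, then $\E_{y\sim\nu}\,p_{\theta,e}(y)\le\zeta$.
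\end{itemize}
\end{lemma}
\begin{proof}
Let $\iota_0=\iota/C$. We will use that $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le2\|\theta-\theta'\|_2$ at every state. By \eqref{eq:pdl}, this implies $\|V_{\pi_\theta}-V_{\pi_{\theta'}}\|_\infty\le2H^2\|\theta-\theta'\|_2$.

(E1) Each time exceeds $\iota H$ with probability at most $\gamma^{\iota H}\le e^{-\iota}$. Let $V^n_\mu(s)$ be the mean return of a rollout of $\mu$ from $(s,\mu(s))$. The variables averaged in Step 3 lie in $[-H^2/2,H^2/2]$, and their mean is
\[
\tfrac12\gamma^2\,\E\big(V^n_\mu(s)-V^n_\mu(s')\big)^2=\Var_{y_j}(\gamma V^n_\mu).
\]
Since $0\le V_\mu-V_\mu^n\le\gamma^nH$, this is within $\gamma^nH^2\le H/2$ of $\Var_{y_j}(\gamma V_\mu)$. By Hoeffding's inequality, $|\hat v_j-\Var_{y_j}(\gamma V_\mu)|\le H$ except with probability $2e^{-\iota/2}$. In that case $\sigma(y_j)^2\le\hat\sigma_j^2\le\sigma(y_j)^2+2\le3\sigma(y_j)^2$.

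(E2) Condition on $\cZ$. Except with probability $2De^{-2\iota}$, every average in Step 5 is within $H\xi$ of its mean. By \eqref{eq:trunc} and Lemma~\ref{lem:core}, the error on $\cZ$ is then at most $\sqrt DH\xi+\omega/4\le R$.

(E3) The class $\mathcal F$ is fixed before the stage. Its members are bounded by $R$, by Lemma~\ref{lem:obey}, and they are Lipschitz in $u$ and $\theta$. So $\mathcal F$ has a sup-norm net of radius $\xi/(4\sqrt D)$ and size $\exp(\cO(d\iota_0))$. Given the history before it is drawn, each batch consists of at least $n_1$ independent samples. For one batch and one member of the net, a deviation above $\xi/(2\sqrt D)$ has probability at most $2\exp(-n_1\xi^2/(8DR^2))\le2e^{-\iota d/8}$. There are at most $2m$ batches.

(E4) Condition on everything before the large batches are drawn, and suppose that (E1) holds. The sum is made of $n_2|\mathcal I|$ independent centered terms, each at most $H/n_2$ in absolute value. Its variance is
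\[
\sum_i\frac{\alpha_{ji}^2\Var_{y_i}(\gamma V_\mu)}{\hat\sigma_i^2\,n_2}\le\frac{H+R^2}{n_2}.
\]
We have $n_2\xi^2\ge\iota(H+R^2)$ and $\xi\le2$. By Bernstein's inequality, the failure probability is at most $2e^{-\iota/4}$ for each $j$.

(E5) The left sides in \eqref{eq:pass} are $2$-Lipschitz in $e$ and $8b$-Lipschitz in $\theta$. Take a net of radius $\xi/(10b)$ in each of the two balls. Their product has size $\exp(\cO(d\iota_0))$, and moving $(\theta,e)$ to its nearest net point changes the left sides by at most $\xi$. The samples $(y_j,\cY_j)$ are independent and identically distributed. Consider a net point that one such sample fails at level $1$ with probability more than $\zeta$. All $m$ samples pass it at level $1$ with probability at most $e^{-\zeta m}\le e^{-\iota d}$. Suppose that this happens for no such net point. If all samples pass $(\theta,e)$ at level $0$, they pass the nearest net point at level $1$. A fresh sample then passes that net point at level $1$, and hence $(\theta,e)$ at level $2$, with probability at least $1-\zeta$.

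Since $\log m=\cO(\iota_0+\log C)$, these failure probabilities sum to at most $\delta/(4(T+1))$ when $C$ is a large enough absolute constant.
\end{proof}

From now on we assume (E1)--(E5). The rest of the argument is deterministic. Because (E3) and (E5) are uniform in $\theta$ and $e$, it applies to all targets and iterations at once.

\subsection{Analysis of the critic}

\begin{lemma}\label{lem:feasible}
Let $\pi=\pi_\theta$ with $\theta\in\Theta$. Then $|w_\pi^\top\psi_j^\pi-\hat r_j|\le5\xi\hat\sigma_j$ for all $j$, and $\cW(\pi)$ contains the ball of radius $\xi$ around $w_\pi$.
\end{lemma}
\begin{proof}
For any policy $\pi'$, Assumption~\ref{asm:real} and the Bellman equation give
\begin{equation}\label{eq:td}
\big|w_{\pi'}^\top\psi_j^{\pi'}-r(y_j)-\gamma(P_j-\hat P_j)V_{\pi'}\big|\le2\epsilon .
\end{equation}
We have $\|\bar u\|_2\le DH/\lambda$, so $h_{\bar u}\in\mathcal F$. By (E2), $\phi_\mu^\top\bar u=V_\mu+h_{\bar u}$ at every state of every batch. Using \eqref{eq:td} for $\mu$ and then (E3), for $i\in\mathcal I$,
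\[
\big|\tilde r_i-w_\mu^\top\psi_i^\mu-\gamma(\tilde P_i-P_i)V_\mu\big|\le|(\tilde P_i-\hat P_i)h_{\bar u}|+2\epsilon\le2\xi/\sqrt D+2\epsilon .
\]
Lemma~\ref{lem:core}, applied to the core set of Step 4, gives $\|\psi_j^\mu/\hat\sigma_j-\sum_i\alpha_{ji}\psi_i^\mu/\hat\sigma_i\|_2\le2\sqrt\lambda$ and $\sum_i|\alpha_{ji}|/\hat\sigma_i\le\sqrt D$. Together with (E4),
\[
|\hat r_j-w_\mu^\top\psi_j^\mu|/\hat\sigma_j\le\xi+\sqrt D\big(2\xi/\sqrt D+2\epsilon\big)+2b\sqrt\lambda\le3.2\,\xi .
\]
Next, subtract \eqref{eq:td} for $\mu$ from \eqref{eq:td} for $\pi$, and apply (E3) to $V_\pi-V_\mu$. This gives $|w_\pi^\top\psi_j^\pi-w_\mu^\top\psi_j^\mu|\le\xi+4\epsilon\le1.2\,\xi$. The first claim follows because $\hat\sigma_j\ge1$.

Now let $\|w-w_\pi\|_2\le\xi$. Then $\|w\|_2\le b+2\le3b$. The second constraint in \eqref{eq:W} holds because $\|\psi_j^\pi\|_2\le2$. For $x\in\cZ$, Lemma~\ref{lem:obey} and (E2) give $|\phi(x)^\top(w-\bar u)|\le\xi+\epsilon+R+R\le3R$.
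\end{proof}

Each $\cW(\pi_k)$ thus contains a ball of radius $\xi$ and lies in a ball of radius $3b$. Since $\|c_k\|_2\le1$, the ellipsoid method finds a feasible $\xi$-minimizer within its budget. In particular,
\begin{equation}\label{eq:pess}
c_k^\top w_k\le c_k^\top w_{\pi_k}+\xi .
\end{equation}

Fix a run of \textsc{Improve}, and let $e_k=w_k-w_{\pi_k}$. By \eqref{eq:W}, Lemma~\ref{lem:feasible} and (E1),
\[
\|e_k\|_2\le4b,\qquad|e_k^\top\psi_j^{\pi_k}|\le12\xi\hat\sigma_j\le24\xi\sigma(y_j),\qquad\max_{x\in\cZ}|\phi(x)^\top e_k|\le6R .
\]
So all samples pass $(\theta_k,e_k)$ at level $0$. By (E5), $p_k:=p_{\theta_k,e_k}$ satisfies $\E_\nu p_k\le\zeta$. Since $\cC\subseteq\cZ$, Lemma~\ref{lem:core} also gives
\begin{equation}\label{eq:ebound}
|\phi(x)^\top e_k|\le6R\sqrt D+4b\sqrt\lambda\le R'\qquad\text{for }x\in\cG\times\cA .
\end{equation}
Outside $\cG$ the error may be much larger. For the analysis we therefore define
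\[
E_k=\clip_{R'}(\phi^\top e_k),\qquad\tilde Q_k=Q_{\pi_k}+E_k,\qquad\tilde V_k(s)=\sum_a\pi_k(a|s)\tilde Q_k(s,a).
\]
By \eqref{eq:ebound},
\begin{equation}\label{eq:agree}
|\tilde Q_k(x)-\phi(x)^\top w_k|\le\epsilon\qquad\text{for }x\in\cG\times\cA .
\end{equation}

Let $\bar E_k(s)=\sum_a\pi_k(a|s)E_k(s,a)$. For any pair $x$, the Bellman equation of $\pi_k$ gives
\[
r(x)+\gamma P\tilde V_k(x)-\tilde Q_k(x)=\gamma P\bar E_k(x)-E_k(x)=\E\big[\gamma\hat P\bar E_k-E_k(x)\big],
\]
where the expectation is over a fresh batch at $x$ with empirical distribution $\hat P$. If $x$ with this batch passes $(\theta_k,e_k)$ at level $2$, then no clipping occurs in the bracket, because $6R+2\xi\le R'$. The bracket is then at most $26\xi\sigma(x)$. Otherwise it is at most $2R'$.

Let $\tilde Q$, $\tilde V$ and $\chi$ be the averages over $k$ of $\tilde Q_k$, $\tilde V_k$ and $2R'p_k$. We have shown that
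\begin{equation}\label{eq:critic}
\tilde Q\ge r+\gamma P\tilde V-26\xi\sigma-\chi\ \text{ on }\cS\times\cA,\qquad0\le\chi\le2R',\qquad\E_\nu\chi\le2R'\zeta .
\end{equation}

\subsection{Analysis of the actor}

At each $s\in\cG$, the policies $\pi_k(\cdot|s)$ run exponential weights on $A(s)$ with gains $\phi(s,a)^\top w_k$. By \eqref{eq:ebound}, these gains lie in $[-M,M]$. The standard regret bound for arbitrary gain sequences gives an average regret of at most $\log|\cA|/(\eta K)+\eta M^2/2\le\xi$. With \eqref{eq:agree}, this yields
\begin{equation}\label{eq:actor}
\tilde V(s)\ge\tilde Q(s,a)-2\xi\qquad\text{for all }s\in\cS\text{ and }a\in A(s).
\end{equation}
For $s\notin\cG$ the inequality holds because $\tilde V(s)=\tilde Q(s,a_0)$.

Let $\pi$ be a deterministic policy that obeys $A$, and put $X_\pi(x)=\E^\pi_x\sum_{t\ge0}\gamma^t\chi(s_t,a_t)$. Substitute \eqref{eq:actor} into \eqref{eq:critic} and iterate along $\pi$. All functions involved are bounded and $\sigma\ge1$, so Lemma~\ref{lem:obey} gives
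\begin{equation}\label{eq:compare}
\tilde Q(x)\ge Q_\pi(x)-28\xi\,\E^\pi_x\sum_t\gamma^t\sigma(s_t,a_t)-X_\pi(x)\ge Q_\pi(x)-84H\xi-X_\pi(x).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stage}}

It remains to choose $\pi$ in \eqref{eq:compare}. Define the toll $\ell(s)=\sum_{a\in\cA}X_\mu(s,a)$. By \eqref{eq:pdl} for the reward $\chi$, for $x=(s,a)$,
\begin{align}
X_\pi(x)&=X_\mu(x)+\E^\pi_x\sum_{t\ge1}\gamma^t\big(X_\mu(s_t,a_t)-X_\mu(s_t,\mu(s_t))\big)\notag\\
&\le\ell(s)+\E^\pi_x\sum_{t\ge1}\gamma^t\ell(s_t)\mathbf 1\{a_t\ne\mu(s_t)\}.\label{eq:toll}
\end{align}
In the definition of $\nu$, the conditional mean of $\chi$ given the intermediate state $s$ is $\ell(s)/(H|\cA|)$. Therefore
\[
\sum_{x_i\in\cC}\E^\mu_{x_i}\sum_{t\ge0}\gamma^t\ell(s_t)=|\cC|H^2|\cA|\,\E_\nu\chi\le2DH^2|\cA|R'\zeta=\xi/4 .
\]
The terms with $t=0$ show that $\ell\le\xi/4$ at every core state. The rule $A$ allows one action outside $\cG$, so $B=\emptyset$ in Lemma~\ref{lem:transfer}. The terms with $t\ge1$ then show that $\|L\|_2\le\|L\|_1\le\xi/4$.

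Take $\pi$ from Lemma~\ref{lem:transfer}. Combining its guarantee with \eqref{eq:compare}, \eqref{eq:toll} and $Q^A=Q^\cG$,
\begin{equation}\label{eq:final}
\tilde Q(s,a)\ge Q^\cG(s,a)-87H\xi\qquad\text{for every core state }s\text{ and every }a\in\cA .
\end{equation}

\emph{Claim (i).} By \eqref{eq:agree} and \eqref{eq:final}, $\frac1K\sum_k\phi(x_i)^\top w_k\ge Q^\cG(x_i)-88H\xi$. By \eqref{eq:pess}, each term of this average is at most $Q_{\pi_k}(x_i)+\epsilon+\xi\le Q^\cG(x_i)+2\xi$.

\emph{Claim (ii).} By \eqref{eq:pess} and \eqref{eq:agree}, $V_{\pi_k}(\rho)\ge\phi_{\pi_k}(\rho)^\top w_k-\xi-\epsilon\ge\tilde V_k(\rho)-2\xi$. The set $A(\rho)$ contains a maximizer of $Q^\cG(\rho,\cdot)$, and $\rho$ is a core state. So \eqref{eq:actor} and \eqref{eq:final} give $\tilde V(\rho)\ge V^\cG(\rho)-89H\xi$. Averaging over $k$ proves the claim.

\emph{Query cost.} We have $R/\xi=800\sqrt DH^2$ and $1/\zeta=\cO(D^2H^4|\cA|)$. Hence $n_1=\tO(\iota d^3H^4)$ and $m=\tO(\iota d^3H^4|\cA|)$. Steps 2 and 3 make $\cO(m(\iota H+n_1+\iota H^2n))=\tO(\iota^2d^6H^8|\cA|)$ queries. Steps 4 and 5 make at most $Dn_2+Dn\lceil\iota/\xi^2\rceil=\tO(\iota d^4H^4+\iota dH/\xi^2)$. Since $\iota=\tO(\log|\cA|)$, the lemma follows. \qed

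\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}

We place several copies of the hypercube instance of \citet{zhou2021} and \citet{weisz2022} side by side. The symbols introduced below are local to this appendix.

\paragraph{The instances}
Let $k=\min\{\lfloor\log_2|\cA|\rfloor,d-2\}$ and $M=\lfloor(d-1)/(k+1)\rfloor$, so that $M\ge d/(6k)$. Let $u=200\kappa/H^2\le1/(2H)$. Fix a surjection $v:\cA\to\{\pm1\}^k$. An instance is indexed by $\beta=(\beta_1,\dots,\beta_M)$ with $\beta_j\in\{\pm1\}^k$.

The states are $\rho$, $z_1,\dots,z_M$ and an absorbing state. The reward is $1$ at each $z_j$ and $0$ elsewhere. From $\rho$, every action leads to a uniformly random $z_j$. From $z_j$, action $a$ returns to $z_j$ with probability $\gamma+u\langle v(a),\beta_j\rangle/k$ and otherwise leads to the absorbing state.

The features do not depend on $\beta$. Pairs at $\rho$ have the first basis vector, and pairs at the absorbing state have the zero vector. The pair $(z_j,a)$ has the vector $(1,v(a)/\sqrt k)/\sqrt2$, placed in the $j$-th of $M$ further disjoint blocks of $k+1$ coordinates. For every policy,
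\[
Q_\pi(z_j,a)=1+\gamma^2V_\pi(z_j)+\gamma uV_\pi(z_j)\langle v(a),\beta_j\rangle/k ,
\]
and $Q_\pi(\rho,a)$ does not depend on $a$. So $Q_\pi$ is exactly linear, with $\|w_\pi\|_2^2\le H^2+2M(H^2+1/4)\le4dH^2$.

\paragraph{A good policy identifies most signs}
Given $\pi$, let $\bar v_j=\sum_a\pi(a|z_j)v(a)$ and $t_j=\langle\bar v_j,\beta_j\rangle/k$. Then $V_\pi(z_j)=G(t_j)$, where $G(t)=(1-\gamma^2-\gamma ut)^{-1}$. On $[-1,1]$ we have $0<1/G\le2.5/H$, so $G'=\gamma uG^2\ge uH^2/12.5$.

Estimate each coordinate of $\beta_j$ by the sign of the same coordinate of $\bar v_j$. Let $\mathrm{err}$ be the fraction of the $kM$ signs that are wrong. Then
\[
V^*(\rho)-V_\pi(\rho)=\frac\gamma M\sum_j\big(G(1)-G(t_j)\big)\ge\frac{uH^2}{25}\cdot\frac1M\sum_j(1-t_j)\ge8\kappa\cdot\mathrm{err}.
\]
A $\kappa$-optimal policy thus has $\mathrm{err}\le1/8$. Hence the planner achieves $\E[\mathrm{err}]\le1/4$ on every instance.

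\paragraph{Identifying the signs is costly}
All return probabilities lie in $[1/4,1-1/(2H)]$. Flipping one coordinate of $\beta_j$ changes them by $2u/k$ at $z_j$ and changes nothing elsewhere. The Kullback--Leibler divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. So each query at $z_j$ contributes at most $32Hu^2/k^2$ to the divergence between the transcripts of the two instances.

Choose $\beta$ and the flipped coordinate uniformly at random. By the chain rule, the average divergence is at most $32Hu^2N/(k^2M)$. Assouad's argument, with Pinsker's and Jensen's inequalities, now gives
\[
\frac14\ge\E[\mathrm{err}]\ge\frac12\Big(1-\sqrt{\frac{16Hu^2N}{k^2M}}\Big).
\]
Therefore $N\ge k^2M/(64Hu^2)\ge dkH^3/(384\cdot200^2\kappa^2)$. Since $k\ge\frac13\min\{d,\log|\cA|\}$, the theorem follows. \qed

\end{document}
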